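# The Price of Public Multipliers in Differentially Private Cloud-based Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this work, we ask how much accuracy is lost in cloud-based optimization because every iterate, and not only the answer, must be $\varepsilon$-differentially private. A trusted cloud receives bounded messages from $N$ agents and posts an $M$-dimensional vector in each of $T$ rounds, using any randomization it likes. We assume $\varepsilon\le1$ and $N\ge M/\varepsilon$, and here omit factors logarithmic in $N$ and $T$. For convex problems whose agents minimize the Lagrangian up to a tolerance $\eta$, we consider guarantees of the form $O(\eta)+E$ on the dual suboptimality. We prove that the smallest possible $E$ is $\min\{\sqrt{NM/\varepsilon},\,M^{3/2}/\varepsilon\}$, and that independent noise attains it. If only the final multiplier is observed, the smallest $E$ is $M/\varepsilon$. For smooth nonconvex objective functions with exact gradients, when $M\lesssim\varepsilon N\le M^2$ and $\log T\lesssim M$, the smallest expected gradient norm is $\sqrt{NM/\varepsilon}$. Correlated noise attains it, while concealing the iterates gives at most $N^{1/3}(M/\varepsilon)^{2/3}$. In both settings, publishing the iterates has a polynomial cost that no correlation of the noise can remove. We claim no gap for convex problems with exact responses.**

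## I. Introduction

Many distributed systems are coordinated by prices. A central computer posts a vector of multipliers, the agents adjust their decisions, and the multipliers are updated. These multipliers carry information about the agents' objective functions, which has motivated differentially private [1] versions of the procedure [2], [3], [4], [5].

The difficulty is that the same objective functions act in every round. Wang, Hale, Egerstedt and Dullerud [6] proposed to exploit this fact. For linear objective functions and one constraint, they traced the effect of one agent through time and added completely correlated noise to cover it. Their proposal raises a general question: *can noise correlated over time make a whole public trajectory as cheap to protect as its last point?*

For a single release, the optimal error in Lipschitz convex optimization in dimension $M$ is of order $M/\varepsilon$ [7]. Pricing algorithms under pure differential privacy, such as the one in [5], have errors that grow like $\sqrt N$. Correlated noise is known to improve several learning algorithms [8], [9], [10], and hiding the iterates improves the privacy of a given noisy algorithm [11]. Neither fact compares the best algorithm with public iterates to the best algorithm without them.

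The closest lower bound is due to Menart and Nikolov [12]. It concerns the running time of optimizers that pass each batch of gradients through a separate private channel, so it does not cover noise correlated across rounds. To our knowledge, no earlier result separates the attainable errors with public and with hidden iterates.

In this work, we answer the question negatively in two settings and find the optimal public error in each. The table assumes $\varepsilon\le1$ and $N\ge M/\varepsilon$, and omits factors logarithmic in $N$ and $T$.

| Setting | All iterates observed | Only the answer observed |
|---|---|---|
| Convex, tolerance $\eta$: smallest $E$ in a guarantee $O(\eta)+E$ | $\min\{\sqrt{NM/\varepsilon},\,M^{3/2}/\varepsilon\}$ (tight) | $M/\varepsilon$ (tight) |
| Smooth nonconvex, exact gradients, $M\lesssim\varepsilon N\le M^2$, $\log T\lesssim M$: gradient norm | $\sqrt{NM/\varepsilon}$ (tight) | at most $N^{1/3}(M/\varepsilon)^{2/3}$ |

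The main contribution is the pair of lower bounds for public iterates, Theorems 8 and 12. They allow the cloud unlimited memory and computation. We build problems in which the agents reveal the next hidden direction only after the cloud has posted a point that exposes the current one. With $K$ directions, a successful trajectory discloses about $KM$ bits, although the answer needs only about $M$. Pure differential privacy lets a group of $k$ agents disclose only about $\varepsilon k$ bits.

Chains of hidden random directions come from oracle complexity [13], [14]. Combining such a chain with a term that confines the useful queries also appears in [15], [12]. Our upper bounds assemble known tools: noisy subgradients [3], [7], accuracy certificates [16], tree aggregation [17] of gradient differences [10], [18], and conversion from approximate to pure privacy [19].

Sections II and III set up the model. Section IV gives the mechanisms for convex problems, and Section V proves the matching lower bounds. Section VI treats nonconvex objective functions, and Section VII concludes.

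## II. Problem Formulation

### A. Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball of $\mathbb R^M$, and $\Pi_X$ for the projection onto $X$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,

$$0<\varepsilon\le 1,\qquad N\ge M/\varepsilon,\qquad \lambda_N=\ln(3N),\qquad \lambda_T=\ln\big(32M(T+1)\big).$$

If $v$ is uniform on the unit sphere of an $n$-dimensional space and $u$ is a fixed vector in that space, then [20]

$$\mathbb P\big[\langle u,v\rangle>s\|u\|\big]\le e^{-ns^2/2},\qquad s\ge0. \tag{1}$$

### B. Distributed Optimization

Agent $i\in[N]$ has a state $x_i\in\mathcal X_i$ and a private objective function $f_i$. The goal is to minimize $\sum_i f_i(x_i)$ subject to the $M$ constraints $\sum_i g_i(x_i)=0$.

*Assumption 1:* Each $\mathcal X_i$ is non-empty, compact and convex. Each $f_i$ is continuous and convex. Each $g_i$ is affine, with $\|g_i\|\le1$ on $\mathcal X_i$. The multipliers lie in $\mathcal B$.

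Other bounds on $g_i$ and on the multipliers only rescale the results. A ball with another center $\mu_0$, such as one inside the non-negative orthant for inequality constraints, reduces to $\mathcal B$ by adding $\mu_0^{\mathrm T}g_i$ to $f_i$.

The Lagrangian and the negated dual function are

$$L(x,\mu)=\sum_{i=1}^N\big(f_i(x_i)+\mu^{\mathrm T}g_i(x_i)\big),\qquad \Phi(\mu)=-\min_xL(x,\mu).$$

The function $\Phi$ is convex and $N$-Lipschitz. Let $\mu^*$ minimize it over $\mathcal B$.

*Cloud-based architecture:* In round $t\in[T]$ the cloud posts $\mu(t)$. Agent $i$ computes a state $x_i(t)$ from its own data and $\mu(1),\dots,\mu(t)$, and sends it to the cloud alone. After round $T$ the cloud posts an answer $\hat\mu$. A *protocol* is any measurable randomized rule that chooses each post from the earlier posts and messages.

The agents need not solve their subproblems exactly.

*Assumption 2:* The agents have *tolerance* $\eta\ge0$. That is, for every sequence of posts and every $t$,

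$$L(x(t),\mu(t))\le\min_xL(x,\mu(t))+\eta .$$

Put $s(t)=-\sum_ig_i(x_i(t))$. Since $\Phi(\nu)\ge-L(x(t),\nu)$, Assumption 2 gives

$$\Phi(\mu(t))-\Phi(\nu)\le\langle s(t),\mu(t)-\nu\rangle+\eta,\qquad \nu\in\mathcal B. \tag{2}$$

## III. Differential Privacy

### A. Public and Concealed Protocols

The private data $D$ consist of each agent's objective function and the rule by which it responds. Two sets of data are *adjacent* if they differ in one agent.

*Definition 1:* An observable $Y$ is $\varepsilon$-differentially private if $\mathbb P_D[Y\in\mathcal O]\le e^{\varepsilon}\,\mathbb P_{D'}[Y\in\mathcal O]$ for all adjacent $D,D'$ and all measurable $\mathcal O$. A protocol is *public* if $(\mu(1),\dots,\mu(T),\hat\mu)$ is $\varepsilon$-differentially private. It is *concealed* if $\hat\mu$ is $\varepsilon$-differentially private.

Public protocols have the observable considered in [6]. Every public protocol is also a concealed one. If two sets of data differ in $k$ agents, the inequality holds with $e^{\varepsilon k}$ in place of $e^\varepsilon$.

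### B. Noise-adding Mechanisms

Let $\mathrm{Lap}_M(b)$ be the distribution on $\mathbb R^M$ with density proportional to $e^{-\|w\|/b}$. It has mean zero and the standard moments

$$\mathbb E\|w\|=Mb,\quad \mathbb E\|w\|^2=M(M+1)b^2,\quad \mathbb Ee^{\langle\xi,w\rangle}=(1-b^2\|\xi\|^2)^{-\frac{M+1}2}\ \ (b\|\xi\|<1). \tag{3}$$

*Lemma 1:* Suppose the cloud computes $y(t)+w(t)$ for $t\in[T]$, with independent noise $w(t)$. Suppose that, once the earlier noisy values are fixed, changing one agent moves $y(t)$ by at most $\Delta_t$.

(a) If $w(t)\sim\mathrm{Lap}_M(b)$ with $b\ge\sum_t\Delta_t/\varepsilon$, the sequence of noisy values is $\varepsilon$-differentially private.

(b) Let $\mathcal Y$ be a fixed finite set, $0<p\le1/3$ and $\delta=\varepsilon p/|\mathcal Y|$. Let $w(t)\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2\ge9\varepsilon^{-2}\ln(1/\delta)\sum_t\Delta_t^2$. Compute a point of $\mathcal Y$ from the noisy values, and with probability $p$ replace it by a uniform point of $\mathcal Y$. The result is $\varepsilon$-differentially private.

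*Proof:* In (a), the $t$-th conditional density changes by a factor of at most $e^{\Delta_t/b}$.

In (b), put $r=\sum_t\Delta_t^2/(2\sigma^2)$. By Gaussian composition [21], the noisy values are $(r+2\sqrt{r\ln(1/\delta)},\delta)$-differentially private, and the first parameter is at most $\varepsilon$. So the probabilities $P,P'$ of a given point under adjacent data satisfy $P\le e^\varepsilon P'+\delta$ before the replacement. Therefore

$$(1-p)P+\frac p{|\mathcal Y|}\le e^\varepsilon(1-p)P'+\frac{(1+\varepsilon)p}{|\mathcal Y|}\le e^\varepsilon\Big((1-p)P'+\frac p{|\mathcal Y|}\Big).\qquad\blacksquare$$

### C. Influence of Noise on Performance

*Definition 2:* The *loss of performance* is $\Lambda_D=\mathbb E\,\Phi(\hat\mu)-\Phi(\mu^*)$. Given $A\ge1$, a protocol has *floor* $E$ with slope $A$ if $\Lambda_D\le A\eta+E$ for every $\eta\ge0$ and all data of tolerance $\eta$.

The floor is the part of the guarantee that is not charged to the agents' inexactness.

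## IV. Differentially Private Noise-adding Mechanisms

### A. Public Multipliers

Both mechanisms use $\hat s(t)=s(t)+w(t)$ with independent $w(t)\sim\mathrm{Lap}_M(2T/\varepsilon)$.

*Mechanism 1:* Let $T=\lceil\varepsilon N/M\rceil$, $G^2=N^2+\mathbb E\|w(1)\|^2$ and $\gamma=1/(G\sqrt T)$. Starting from $\mu(1)=0$, set

$$\mu(t+1)=\Pi_{\mathcal B}[\mu(t)-\gamma\hat s(t)].$$

The answer is the average of $\mu(1),\dots,\mu(T)$.

*Mechanism 2:* Let $T=\lceil6M\lambda_N\rceil$ and $\mathcal S_1=\mathcal B$. Post the centroid $\mu(t)$ of $\mathcal S_t$, and set

$$\mathcal S_{t+1}=\{\nu\in\mathcal S_t:\langle\hat s(t),\nu-\mu(t)\rangle\le0\}.$$

Choose a probability vector $(\omega_t)$ minimizing $\max_{\nu\in\mathcal B}\sum_t\omega_t\langle\hat s(t),\mu(t)-\nu\rangle$. The answer is $\sum_t\omega_t\mu(t)$.

*Theorem 2:* Mechanisms 1 and 2 are public protocols. Under Assumptions 1 and 2 they satisfy, respectively,

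$$\Lambda_D\le\eta+6\sqrt{NM/\varepsilon}\qquad\text{and}\qquad\Lambda_D\le\eta+C\lambda_N^2M^{3/2}/\varepsilon .$$

*Proof:* The earlier noisy values determine the posts, and hence the messages of all unchanged agents. Lemma 1(a) therefore applies with $\Delta_t=2$.

For Mechanism 1,

$$\|\mu(t+1)-\mu^*\|^2\le\|\mu(t)-\mu^*\|^2-2\gamma\langle\hat s(t),\mu(t)-\mu^*\rangle+\gamma^2\|\hat s(t)\|^2 .$$

Taking expectations, summing, and using (2) and convexity gives

$$\Lambda_D\le\eta+G/\sqrt T. \tag{4}$$

Since $T\le2\varepsilon N/M$, (3) gives $G\le6N$. This proves the first bound.

For Mechanism 2, put $\beta=(3N)^{-2}$ and $b=2T/\varepsilon$. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [22]. Hence $\mathrm{vol}(\mathcal S_{T+1})<\beta^M\mathrm{vol}(\mathcal B)$. For each $\nu\in\mathcal B$, some point $\nu'$ of $(1-\beta)\nu+\beta\mathcal B$ is therefore removed in some round $t$. In that round,

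$$\langle\hat s(t),\mu(t)-\nu\rangle<\langle\hat s(t),\nu'-\nu\rangle\le2\beta\|\hat s(t)\| .$$

By the minimax theorem, the value minimized by $(\omega_t)$ is at most $2\beta\max_t\|\hat s(t)\|$. With $Z_t=\langle w(t),\mu(t)-\mu^*\rangle$, (2) and (3) give

$$\Lambda_D\le\eta+2\beta(N+TMb)+\mathbb E\max_t|Z_t| .$$

The middle term is at most $C\lambda_Nb$. The noise $w(t)$ is independent of $\mu(t)$, so (3) gives $\mathbb Ee^{\pm aZ_t}\le2$ for $a=1/(2b\sqrt{M+1})$. By Jensen's inequality, $\mathbb E\max_t|Z_t|\le\ln(4T)/a$. The second bound follows because $b\le CM\lambda_N/\varepsilon$ and $\ln(4T)\le C\lambda_N$. $\blacksquare$

### B. Concealed Multipliers

*Theorem 3:* There is a concealed protocol with $T=N^2$ rounds such that, under Assumptions 1 and 2,

$$\Lambda_D\le\eta+C\sqrt{\lambda_N}\,M/\varepsilon .$$

*Proof:* Let $\mathcal Y\subseteq\mathcal B$ be a $(1/N)$-net with $|\mathcal Y|\le(3N)^M$, and let $p=1/(3N)$. Then $\ln(1/\delta)\le CM\lambda_N$ in Lemma 1(b).

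Run Mechanism 1 for $N^2$ rounds with Gaussian noise of variance $\sigma^2=36T\ln(1/\delta)/\varepsilon^2$. Round the answer to $\mathcal Y$ and apply the random replacement. Inequality (4) still holds before rounding, and

$$G/\sqrt T\le1+6\sqrt{M\ln(1/\delta)}/\varepsilon .$$

Rounding and replacement each add at most $1$ to the loss. $\blacksquare$

## V. Trade-off between Privacy and Performance

### A. A Single Release

In this section all agents have $\mathcal X_i=\mathcal B$ and $g_i(x)=-x$, so the constraints reveal nothing. Given a convex $1$-Lipschitz function $\varphi$ on $\mathbb R^M$, consider the objective function

$$f(x)=\max_{\nu\in\mathcal B}\big(\langle x,\nu\rangle-\varphi(\nu)\big). \tag{5}$$

At $\mu\in\mathcal B$, this agent contributes $\varphi(\mu)$ to $\Phi(\mu)$, and any subgradient of $\varphi$ is an exact response. A state $x$ is within $e$ of optimal exactly when

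$$\varphi(\nu)\ge\varphi(\mu)+\langle x,\nu-\mu\rangle-e\qquad\text{for all }\nu\in\mathcal B. \tag{6}$$

A *null* agent has $\varphi=0$ and always responds with $0$. We first recall the packing bound [23], [7].

*Lemma 4:* For every concealed protocol, some data of tolerance $0$ have $\Lambda_D\ge cM/\varepsilon$.

*Proof:* Let $v$ be a uniform unit vector. Give $k$ agents $\varphi(\mu)=-\langle v,\mu\rangle$, and let the others be null. The loss is $k\,\mathbb E[1-\langle v,\hat\mu\rangle]$. When all agents are null, $\hat\mu$ is independent of $v$.

If $M\ge16\varepsilon$, take $k=\lfloor M/(16\varepsilon)\rfloor$. Privacy and (1) give $\mathbb P[\langle v,\hat\mu\rangle>1/2]\le e^{\varepsilon k-M/8}\le e^{-1/16}$. Otherwise take $k=1$, for which $\mathbb P[\langle v,\hat\mu\rangle\le0]\ge e^{-1}/2$. In both cases the loss averaged over $v$ is at least $cM/\varepsilon$. $\blacksquare$

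### B. Hidden Trails

Let $2\le K\le M/2$, and let $V=(v_1,\dots,v_K)$ be a uniformly random orthonormal frame. Write $P_j$ for the projection onto the orthogonal complement of $v_1,\dots,v_j$, with $P_0=I$. Put

$$\alpha=K^{-1/2},\qquad z_j=\alpha(v_1+\dots+v_j),\qquad z_0=0 .$$

Fix $0<\rho\le\kappa$. A point $\mu$ is *$j$-generic* if

$$|\langle v_m,\mu\rangle|\le\rho\|P_j\mu\|\quad\text{and}\quad|\langle z_m-z_j,\mu\rangle|\le\rho\|P_j\mu\|\qquad\text{for all }j<m\le K. \tag{7}$$

Suppose that for each $j\in[K-1]$ we have a set $\mathcal G_j$, called a *gate*, that is determined by $v_1,\dots,v_j$. The *level* $\ell(t)$ is the least $j$ such that none of $\mu(1),\dots,\mu(t)$ lies in $\mathcal G_j$. It equals $K$ if every gate has been visited. The level never decreases. In this subsection we write $\mu(T+1)=\hat\mu$.

*Definition 3:* An agent depending on $V$ is a *$(\rho,\kappa)$-trail* if there are gates with the following properties.

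- Every $\mu\in\mathcal G_j$ satisfies $\langle v_j,\mu\rangle>\kappa\|P_{j-1}\mu\|$.
- For each $j<K$ there is a map $R_j$, determined by $v_1,\dots,v_j$, such that the agent responds with $R_j(\mu(t))$ whenever $\ell(t)=j$ and $\mu(t)$ is $j$-generic.

The first property says that visiting a gate discloses its direction. The second says that later directions stay hidden until then.

*Lemma 5:* Let $k$ agents be copies of a $(\rho,\kappa)$-trail and let the others be null. Suppose that

$$M\rho^2\ge8\lambda_T,\qquad\varepsilon k\le\kappa^2KM/16. \tag{8}$$

Then every public protocol with $T$ rounds satisfies $|\langle v_K,\hat\mu\rangle|\le\rho\|\hat\mu\|$ with probability at least $3/4$, over $V$ and the randomness of the cloud.

*Proof:* We show that the cloud cannot skip a gate, and that it cannot afford to visit all of them.

*Step 1.* Consider an *ideal run*, with the same randomness in the cloud, in which the $k$ agents always respond with $R_{\ell(t)}(\mu(t))$. Set $R_K=0$.

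Fix $j<K$ and $t\le T+1$. The run with responses $R_{\min\{\ell,j\}}$ depends on $V$ only through $v_1,\dots,v_j$. Since the level never decreases, this run has the same first $t$ posts as the ideal run whenever either of them has $\ell(t)\le j$. So in the ideal run, the event $\{\ell(t)=j\}$ and the value of $\mu(t)$ on it are determined by $v_1,\dots,v_j$ and the randomness of the cloud.

Condition on these. Each of the at most $2K$ vectors in (7) has norm at most $1$, and its direction is uniform in a space of dimension at least $M/2$. By (1), $\mu(t)$ fails to be $j$-generic with conditional probability at most $4Ke^{-M\rho^2/4}$. The events $\{\ell(t)=j\}$ are disjoint for fixed $t$. Hence, except with probability

$$4K(T+1)e^{-M\rho^2/4}\le1/8,$$

every ideal post with $\ell(t)<K$ is $\ell(t)$-generic.

On this event, induction on $t$ and Definition 3 show that the real run agrees with the ideal run until the level reaches $K$. So in the real run, either $\ell(T+1)=K$, or $\hat\mu$ is $j$-generic for some $j<K$. The second alternative gives $|\langle v_K,\hat\mu\rangle|\le\rho\|\hat\mu\|$.

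*Step 2.* Fix any sequence of $T+1$ points. Given $v_1,\dots,v_{j-1}$, (1) and Definition 3 show that the sequence meets $\mathcal G_j$ with probability at most

$$(T+1)e^{-M\kappa^2/4}\le\tfrac1{32}e^{-M\kappa^2/8}.$$

It therefore meets all the gates with probability at most $\frac1{32}e^{-M\kappa^2(K-1)/8}$.

If all agents are null, the posts are independent of $V$, so this bound applies to them. For each fixed $V$, meeting all the gates is an event about the posts alone, and the real data differ from the null data in $k$ agents. Applying privacy for each $V$ and averaging gives

$$\mathbb P[\ell(T+1)=K]\le\tfrac1{32}e^{\varepsilon k-M\kappa^2(K-1)/8}\le\tfrac1{32}$$

in the real run. Together with Step 1, this proves the lemma. $\blacksquare$

### C. A Convex Trail

Let $K\ge4$ and $0<\theta\le1$. Set $\rho=\theta\alpha/2$ and $\kappa=\theta/4$, so that $\rho\le\kappa$. For $j\in[K]$, let $\mathcal Z_j$ be the convex hull of $z_0,\dots,z_j$, and define

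$$\varphi_j(\mu)=\max\Big\{\operatorname{dist}(\mu,\mathcal Z_j)-\alpha,\ \max_{m\le j}\big(-\langle v_m,\mu\rangle\big)\Big\},\qquad\mathcal G_j=\{\mu:\varphi_j(\mu)<-\rho\}.$$

The agent's objective function is (5) with $\varphi=\varphi_K$. The function $\varphi$ is convex and $1$-Lipschitz. Its minimum is $-\alpha$, attained at the unit vector $z_K$.

For $\mu\notin\mathcal G_j$, let $R_j(\mu)$ be the gradient of the first term that attains the maximum in $\varphi_j$. If this is the distance term, the distance is at least $\alpha-\rho\ge\alpha/2$, so the gradient exists. Put $R_j=0$ on $\mathcal G_j$.

The agent solves a truncated problem whenever that is accurate enough. In round $t$ it responds with $R_{\ell(t)}(\mu(t))$ if $\ell(t)<K$ and this state satisfies (6) with $e=3\rho$. Otherwise it responds with the subgradient of $\varphi$ of least norm. Its response is thus always within $3\rho$ of optimal.

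*Lemma 6:* This agent is a $(\rho,\kappa)$-trail.

*Proof:* Let $\mu\in\mathcal G_j$. Then $\langle v_j,\mu\rangle>\rho$ and $\operatorname{dist}(\mu,\mathcal Z_j)<\alpha$. The set $P_{j-1}\mathcal Z_j$ is the segment from $0$ to $\alpha v_j$, so $\|P_{j-1}\mu\|<2\alpha$. This gives the first property, because $\rho=2\alpha\kappa$.

Now suppose $\ell(t)=j<K$ and $\mu=\mu(t)$ is $j$-generic. By the definition of the level, $\mu\notin\mathcal G_j$. We must show that $x=R_j(\mu)$ satisfies (6) with $e=3\rho$.

We have $\mathcal Z_j\subseteq\mathcal Z_K$, and $-\langle v_m,\mu\rangle\le\rho$ for $m>j$. Since $\varphi_j(\mu)\ge-\rho$,

$$\varphi(\mu)\le\max\{\varphi_j(\mu),\rho\}\le\varphi_j(\mu)+2\rho .$$

It remains to prove that

$$\varphi_j(\mu)+\langle x,\nu-\mu\rangle\le\varphi(\nu)+\rho\qquad\text{for all }\nu. \tag{9}$$

If the chosen term is $-\langle v_m,\mu\rangle$, the left side equals $-\langle v_m,\nu\rangle\le\varphi(\nu)$.

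Otherwise $x=(\mu-\pi)/\|\mu-\pi\|$ with $\pi=\Pi_{\mathcal Z_j}(\mu)$, and the left side equals $\langle x,\nu-\pi\rangle-\alpha$. For $m\le j$, the projection property gives $\langle x,z_m-\pi\rangle\le0$. For $m>j$,

$$\langle x,z_m-\pi\rangle\le\langle x,z_m-z_j\rangle=\frac{\langle\mu,z_m-z_j\rangle}{\|\mu-\pi\|}\le\rho, \tag{10}$$

by (7) and $\|\mu-\pi\|\ge\|P_j\mu\|$. Hence every $z\in\mathcal Z_K$ satisfies

$$\langle x,\nu-\pi\rangle\le\langle x,\nu-z\rangle+\rho\le\|\nu-z\|+\rho .$$

Minimizing over $z$ proves (9). $\blacksquare$

*Lemma 7:* Let $K\ge4$ and $0<\theta\le1$ satisfy $\theta^2M\ge32K\lambda_T$. Let $1\le k\le\min\{N,\theta^2KM/(256\varepsilon)\}$. For every public protocol with $T$ rounds, there are data with

$$\text{tolerance }\ \frac{3\theta k}{2\sqrt K}\qquad\text{and}\qquad\Lambda_D\ge\frac{3k}{8\sqrt K}.$$

*Proof:* Take $k$ copies of the agent above and $N-k$ null agents. The tolerance is $3\rho k$, and $\Phi=k\varphi$ on $\mathcal B$. The hypotheses imply $K\le M/2$ and (8). By Lemma 5, with probability at least $3/4$,

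$$\varphi(\hat\mu)\ge-\langle v_K,\hat\mu\rangle\ge-\rho\ge-\alpha/2 .$$

Since $\min\varphi=-\alpha$, the loss averaged over $V$ is at least $3k\alpha/8$. Some $V$ has at least this loss. $\blacksquare$

### D. The Optimal Trade-off

Define

$$\Gamma=\min\left\{\sqrt{\frac{NM}{\varepsilon}},\ \frac{M^{3/2}}{\varepsilon\sqrt{\lambda_T}}\right\}=\frac M\varepsilon\sqrt{K_0},\qquad K_0=\min\left\{\frac{\varepsilon N}M,\frac M{\lambda_T}\right\}. \tag{11}$$

*Theorem 8:* Let $\varepsilon\le1$, $N\ge M/\varepsilon$ and $0<\eta\le\Gamma$. For every public protocol with $T$ rounds, even one that knows $\eta$, there are data satisfying Assumptions 1 and 2 with

$$\Lambda_D\ge c\,\eta^{3/4}\,\Gamma^{1/4}.$$

*Proof:* Put $\theta=(\eta/\Gamma)^{1/4}$ and $K=\lfloor\theta^2K_0/32\rfloor$. The claim is that $\Lambda_D\ge c\theta^3\Gamma$.

If $K<4$, then $\theta^3\Gamma\le\theta\sqrt{K_0}\,M/\varepsilon\le12M/\varepsilon$, and Lemma 4 suffices.

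If $K\ge4$, then $\theta^2M\ge32K\lambda_T$. Put $k=\lfloor\theta^2KM/(256\varepsilon)\rfloor$. We have $k\ge1$ because $\theta^2KM\ge32K^2\ge512$, and $k\le K_0M/\varepsilon\le N$. The data of Lemma 7 have tolerance at most

$$\theta^3\sqrt K\,M/\varepsilon\le\theta^4\Gamma=\eta .$$

Their loss is at least $c\theta^2\sqrt K\,M/\varepsilon$. Since $K\ge\theta^2K_0/64$, this is at least $c\theta^3\Gamma$. $\blacksquare$

*Corollary 9:* Let $\varepsilon\le1$ and $N\ge M/\varepsilon$, and fix a slope $A\ge1$. Under Assumption 1, every public protocol with $T$ rounds has floor at least $c\Gamma/A^3$. Consequently, up to constants depending on $A$ and powers of $\lambda_N$ and $\lambda_T$, the smallest floor is

$$\min\{\sqrt{NM/\varepsilon},\,M^{3/2}/\varepsilon\}$$

for public protocols with $T\ge6M\lambda_N$ rounds. For concealed protocols with $T\ge N^2$ rounds it is $M/\varepsilon$.

*Proof:* Let $c_0\le1$ be the constant in Theorem 8, and take $\eta=(c_0/2A)^4\Gamma$. Then $\Lambda_D-A\eta\ge c_0^4\Gamma/(16A^3)$. For the public upper bound, use Mechanism 1 if $\varepsilon N\le M^2$ and Mechanism 2 otherwise. The concealed case is Theorem 3 together with Lemma 4. $\blacksquare$

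Up to logarithmic factors, publishing the multipliers thus raises the floor by $\min\{\sqrt{\varepsilon N/M},\sqrt M\}$. Since Mechanisms 1 and 2 use independent noise, correlation over time can lower the floor by at most logarithmic factors.

The gap also appears at a single tolerance. Let $N=\lceil M^2/\varepsilon\rceil$, $\eta=M/\varepsilon$ and $\lambda_T\le M$. A concealed protocol loses at most $C\sqrt{\lambda_N}M/\varepsilon$, while every public protocol loses at least $cM^{9/8}/(\varepsilon\lambda_T^{1/8})$ on some data.

Each objective function used above is uniformly within $1$ of the null objective function. The lower bounds therefore also hold under the metric form of privacy in [6], when the metric is the uniform distance between objective functions.

*Remark 10:* Our convex trail remembers which gates have been visited. A polynomial gap remains for agents without memory.

Put $\rho'=\rho/(2K)$. Let the agent respond with $R_j(\mu)$ for the least $j<K$ such that $\mu\notin\mathcal G_j$ and $|\langle v_m,\mu\rangle|\le\rho'$ for all $m>j$. If there is no such $j$, it responds exactly. Inequality (10) still holds, because $K\alpha\rho'=\rho\alpha/2\le\rho\|\mu-\pi\|$. So the response is again within $3\rho$ of optimal.

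If $\ell(t)=j<K$ and $\mu(t)$ is $j$-generic with parameter $\rho'$, then $j$ qualifies, and the least qualifying index depends only on $v_1,\dots,v_j$. The agent is therefore a $(\rho',\kappa)$-trail, and Lemma 7 holds for it when $\theta^2M\ge128K^3\lambda_T$. Take $\theta=1/(8A)$ and $K$ of order $\min\{\varepsilon N/M,(M/\lambda_T)^{1/3}\}$, using Lemma 4 if this makes $K<4$. The floor is then at least a constant depending on $A$ times

$$\min\big\{\sqrt{NM/\varepsilon},\ M^{7/6}/(\varepsilon\lambda_T^{1/6})\big\}.$$

## VI. Nonconvex Objective Functions

We now let the posted vector $\mu\in\mathbb R^M$ be a shared decision variable, as in federated learning. The agents are exact and have no memory.

*Assumption 3:* Each $f_i:\mathbb R^M\to\mathbb R$ has a $1$-Lipschitz gradient, with $\|\nabla f_i\|\le1$ and $f_i(0)-\inf f_i\le1$. Agent $i$ responds to $\mu(t)$ with $\nabla f_i(\mu(t))$.

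In this section $F=\sum_if_i$, the loss is $\Lambda_D=\mathbb E\|\nabla F(\hat\mu)\|$, and a null agent has $f_i=0$.

### A. A Mechanism with Correlated Noise

For $t\ge1$, let $t'$ be $t$ minus the largest power of two dividing $t$.

*Mechanism 3:* Let $h=T^{-1/2}$ and $\mu(1)=0$. Write $s(t)=\nabla F(\mu(t))$ and $s(0)=\hat s(0)=0$. With independent noise $w(t)$, set

$$\hat s(t)=\hat s(t')+s(t)-s(t')+w(t),\qquad\mu(t+1)=\mu(t)-h\,\frac{\hat s(t)}{\|\hat s(t)\|}.$$

The answer is $\mu(t)$ for a uniformly random $t\in[T]$.

The errors $\hat s(t)-s(t)$ share noise terms, so they are correlated over time.

*Theorem 11:* Let $\varepsilon\le1$ and $N\ge M/\varepsilon$. Under Assumption 3, there are a public protocol and a concealed protocol, each with at most $N^2$ rounds, that satisfy respectively

$$\Lambda_D\le C\lambda_N^{3/2}\sqrt{NM/\varepsilon}\qquad\text{and}\qquad\Lambda_D\le C\lambda_N^{3/2}N^{1/3}(M/\varepsilon)^{2/3}.$$

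*Proof:* Let $q=\lfloor\log_2T\rfloor+1$. Each error $\hat s(t)-s(t)$ is a sum of at most $q$ independent noise terms of mean zero. Since $\nabla F$ is $N$-Lipschitz,

$$F(\mu(t+1))\le F(\mu(t))-h\|s(t)\|+2h\|\hat s(t)-s(t)\|+Nh^2/2 .$$

Summing and using $F(0)-\inf F\le N$ gives

$$\Lambda_D\le\frac{3N}{2\sqrt T}+2\sqrt{q\,\mathbb E\|w(1)\|^2}. \tag{12}$$

We apply Lemma 1 to $y(t)=s(t)-s(t')$. We may take $\Delta_t=2$ for the $q$ indices with $t'=0$, and $\Delta_t=2\min\{2,h(t-t')\}$ for the others. At most $T/2^a$ indices have $t-t'=2^a$. Hence

$$\sum_t\Delta_t\le4q\sqrt T,\qquad\sum_t\Delta_t^2\le16q\sqrt T .$$

For the public protocol, use $\mathrm{Lap}_M(4q\sqrt T/\varepsilon)$ and $T=\lceil\varepsilon N/M\rceil$ in (12).

For the concealed protocol, use Lemma 1(b) with $T=\lceil(\varepsilon N/M)^{4/3}\rceil$ and $p=1/(3N)$. All posts have norm at most $\sqrt T\le N$. Let $\mathcal Y$ be a $(1/N)$-net of the ball of radius $N$ with at most $(3N^2)^M$ points, and round the answer to it. Then $\ln(1/\delta)\le CM\lambda_N$, so the last term of (12) is at most $Cq\sqrt{\lambda_N}\,MT^{1/4}/\varepsilon$. Rounding and replacement add at most $2$. $\blacksquare$

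### B. A Nonconvex Trail

*Theorem 12:* There is an absolute constant $C_0$ such that the following holds. Let $\varepsilon\le1$, $\varepsilon N\ge C_0M$ and $M\ge C_0\lambda_T$. For every public protocol with $T$ rounds, some data satisfying Assumption 3 have $\Lambda_D\ge c\Gamma$, with $\Gamma$ as in (11). In particular, $\Lambda_D\ge c\sqrt{NM/\varepsilon}$ when also $\varepsilon N\le M^2/\lambda_T$.

*Proof:* We place a double well along each hidden direction. We then add a small push that acts only near the critical points.

*Step 1: the wells.* Fix a smooth non-decreasing function $S$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\tau\le1/4$ be a positive absolute constant, chosen in Step 2. Define $U$ by $U(0)=0$ and

$$U'(r)=2r\,S(r/\tau)\,(1-S(r)).$$

Then $U=0$ on $(-\infty,\tau]$ and $U'(r)=2r$ on $[2\tau,1]$. Both $U$ and $U'$ take values in $[0,4]$, and $|U''|\le C$ independently of $\tau$.

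Let $r_0=5\sqrt K$. Let $H$ be the radial function with $H(0)=0$ whose radial derivative at radius $r$ is $\int_0^r(1-S(u/r_0))\,du$. Writing $y_j=\langle v_j,y\rangle$, put

$$\psi_0(y)=H(y)-\big(1-S(\|y\|/r_0)\big)\sum_{j=1}^KU(y_j).$$

The sum is at most $4K$. Its gradient has norm at most $4\sqrt K$, and its Hessian has norm at most $C$. The cutoff has gradient $O(1/r_0)$ and Hessian $O(1/r_0^2)$. Hence $\psi_0\ge-4K$, $\|\nabla\psi_0\|\le C\sqrt K$ and $\|\nabla^2\psi_0\|\le C$, independently of $\tau$.

For $\|y\|\ge r_0$, the radial derivative of $\psi_0$ is at least $r_0-4\sqrt K\ge1$, because differentiating the cutoff contributes a non-negative term. So the open set $\Omega=\{\|\nabla\psi_0\|<1\}$ lies in $\{\|y\|<r_0\}$, where

$$\nabla\psi_0(y)=y-\sum_jU'(y_j)v_j. \tag{13}$$

No coordinate $y_j$ equals $1$ on $\Omega$, since the $v_j$-component of (13) would then be $-1$. Therefore $J(y)=\min\{j:y_j<1\}$ is locally constant on $\Omega$. We set $J=\infty$ if there is no such $j$.

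*Step 2: the push.* Let

$$B(r)=3\tau\int_r^\infty\big(1-S(|u|/(2\tau))\big)\,du .$$

Then $0\le B\le24\tau^2$ and $-3\tau\le B'\le0$, with $B'=-3\tau$ on $[-2\tau,2\tau]$. Define

$$\psi_1(y)=\big(1-S(3\|\nabla\psi_0(y)\|^2)\big)\,B(y_{J(y)})$$

for $y\in\Omega$ with $J(y)<\infty$, and $\psi_1=0$ elsewhere. This function is smooth, because its support lies in the closed set $\{\|\nabla\psi_0\|^2\le2/3\}\subset\Omega$.

On $\Omega$, the gradient of $\|\nabla\psi_0\|^2$ has norm at most $C$, independently of $\tau$. Thus $\|\nabla\psi_1\|\le3\tau+C\tau^2$, and we fix $\tau$ so that this is at most $1/4$. By (13),

$$\|\nabla\psi_0\|^2=\|P_Ky\|^2+\sum_j\big(y_j-U'(y_j)\big)^2\quad\text{on }\Omega .$$

Its Hessian is diagonal in an orthonormal basis extending $V$, with entries bounded by a constant. Hence $\|\nabla^2\psi_1\|\le C$.

Put $\psi=\psi_0+\psi_1$. For a large absolute constant $C_1$, the function

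$$f(\mu)=\frac{\psi(\sqrt K\mu)}{C_1K}$$

satisfies Assumption 3.

*Step 3: there is no early stationary point.* We claim that

$$\|\nabla\psi(y)\|\ge\tau\qquad\text{whenever }y_K<1\text{ or }\|y\|\ge r_0. \tag{14}$$

If $\|\nabla\psi_0(y)\|\ge1/2$, this follows from $\|\nabla\psi_1\|\le1/4$. Otherwise $y\in\Omega$, so $\|y\|<r_0$ and $y_K<1$. Then $J=J(y)$ is finite, and $\psi_1=B(y_J)$ near $y$. With $r=y_J<1$,

$$\langle\nabla\psi(y),v_J\rangle=r-U'(r)+B'(r).$$

This is at most $r$ for $r\le-2\tau$, at most $-\tau$ for $|r|\le2\tau$, and at most $-r$ for $2\tau\le r<1$. In all cases it is at most $-\tau$, which proves (14).

*Step 4: the agent is a trail.* The inequalities in (7) and Definition 3 are invariant under scaling, so we work with $y=\sqrt K\mu$. Set

$$\mathcal G_j=\{y:y_j>1,\ \|P_jy\|<1\},\qquad\kappa=1/\sqrt2,\qquad\rho=\tau/(3r_0).$$

On $\mathcal G_j$ we have $\|P_{j-1}y\|^2=y_j^2+\|P_jy\|^2<2y_j^2$. This is the first property of Definition 3.

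Let $\psi^{(j)}$ be constructed like $\psi$ from $v_1,\dots,v_j$ only, with the same $r_0$. For the second property, it suffices to show that $\psi=\psi^{(j)}$ near every $j$-generic point $y\notin\mathcal G_j$.

If $\|y\|>2r_0$, both functions equal $H$ near $y$. Otherwise $|y_m|\le2\rho r_0<\tau$ for all $m>j$, so the two versions of $\psi_0$ agree near $y$. If $y\notin\Omega$, both pushes vanish near $y$. If $y\in\Omega$, then (13) gives $\|P_jy\|=\|P_j\nabla\psi_0(y)\|<1$. Since $y\notin\mathcal G_j$ and $y_j\ne1$, we get $y_j<1$. Thus $J(y)\le j$, and the two pushes agree near $y$.

*Step 5: the parameters.* Take $K=\lfloor c_1K_0\rfloor$ and $k=\lfloor KM/(32\varepsilon)\rfloor$. Since $\rho^2=\tau^2/(225K)$, a small absolute constant $c_1$ ensures (8), $K\le M/2$ and $k\le N$. A large $C_0$ ensures $K\ge2$ and $k\ge1$.

Give $k$ agents the objective function $f$, and let the others be null. By Lemma 5, with probability at least $3/4$ the point $y=\sqrt K\hat\mu$ satisfies $|y_K|\le\rho\|y\|$. In that case $y_K<1$ or $\|y\|\ge r_0$, so (14) gives

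$$\|\nabla F(\hat\mu)\|\ge\frac{k\tau}{C_1\sqrt K}\ge c\,\Gamma .$$

Some $V$ has at least the average loss. $\blacksquare$

## VII. Conclusion

In this work, we compared protecting the whole trajectory of a cloud-based algorithm with protecting only its answer, under pure differential privacy. For convex problems with inexact agents, we found the optimal floor in both cases up to logarithmic factors, and their ratio grows to $\sqrt M$. For smooth nonconvex problems in high dimension, we found the optimal public rate and showed that concealment improves it polynomially. Both gaps arise because the points needed to explore a problem can disclose far more than its solution.

The results have three limits. The convex lower bound needs a positive tolerance, and we have not shown that its dependence on $\eta$ is sharp far below the floor. The nonconvex bounds match only for $\varepsilon N$ up to about $M^2$, and the concealed nonconvex rate is only an upper bound. Finally, we count rounds and not computation, and Mechanism 2 uses exact centroids.
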